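\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.25in]{geometry}
\usepackage{mathtools,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\VD}{V^{\mathrm D}}
\newcommand{\VM}{V^{\mathrm{MD}}}
\newcommand{\VB}{V^{\mathrm{BP}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\begin{document}

\title{Mediated Disclosure: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Whitmeyer and Zhang study finite disclosure games in which every sender type can stay silent and none is indifferent among all actions. They show that a mediator can induce every obedient outcome, for every receiver payoff, exactly when each type has an exclusive message and no two types rank a pair of actions in strictly opposite ways. Under a nondegeneracy condition, these properties are also equivalent to two statements about the sender's value. I give a short proof of the full theorem. If either property fails, the sender's incentives imply one linear inequality, and a receiver whose obedience constraint reverses that inequality proves all the converse implications at once. I also shorten the proof of their Blackwell-type ranking of evidence structures for type-independent sender payoffs.
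\end{abstract}

\section{Introduction}

A mediator who inspects a sender's evidence and passes on only a recommendation can sometimes stand in for commitment. \citet{wz}, henceforth WZ, determine exactly when. Their model is finite, the prior has full support, some message is available to all types, and no type is indifferent among all actions. Their main theorem says that mediation induces every obedient outcome for every receiver payoff if and only if two conditions hold: each type has a message of his own, and no two types strictly disagree about a pair of actions. Under a nondegeneracy condition, both are needed even for mediation to beat direct disclosure whenever Bayesian persuasion does.

The work lies in necessity. WZ use three receivers: one who is indifferent between two actions, one with quadratic loss, and one whose payoff is the negative of the sender's, rescaled according to its sign. For two of them they also build an equilibrium of the disclosure game, whose off-path beliefs are shown to be consistent in a supplementary appendix.

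The proof given here rests on the remark that a failure of either condition has the same consequence. There are actions \(a,b\), a type \(\theta^*\), and a set \(T\) of other types such that, when the receiver uses only \(a\) and \(b\), the equilibrium probability \(p(\theta)\) of \(a\) at type \(\theta\) satisfies
\[
p(\theta^*)-\sum_{\theta\in T}p(\theta)\le 0.
\]
Obedience is also linear in \(p\), and its coefficients are free to be chosen. So take the receiver whose obedience constraint reads
\[
p(\theta^*)-\sum_{\theta\in T}p(\theta)\ge\varepsilon\,\E[p],
\]
with \(\varepsilon>0\) small. Together the inequalities force \(p=0\). All equilibria, mediated or direct, therefore have the same outcome, and none has to be constructed. A sender with commitment faces only the second inequality, and one explicit solution of it completes the proof of Theorem~\ref{thm:main}. The argument uses one receiver and one outcome, and specifies no off-path beliefs.

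I finish with WZ's ranking of evidence structures for type-independent sender payoffs (Theorem~\ref{thm:order}). Here I keep their plan and shorten its two technical steps. A minimal counterexample and Hall's theorem replace their alternating-path decomposition, and the \(\ell_1\) norm replaces their perturbed quadratic scoring rule. The proof of Theorem~\ref{thm:main} does not use this part.

\subsection{Related work}

All the theorems below are due to WZ, whose proofs are the only earlier ones I know. Their results link the study of mediation to the study of verifiable disclosure.\footnote{\citet{fk} analyze mediation when messages are partly verifiable. \citet{cd} compare mediation with persuasion in the absence of evidence, and \citet{tz} compare disclosure with persuasion in the absence of a mediator. Complete provability comes from \citet{ls}.} From their proof of the main theorem I take the sufficiency construction, the use of dominated actions to confine the receiver to two choices, and the two imitation arguments that constrain the sender.\footnote{The use of recommendations as signals is the revelation principle; see \citet{myerson}.} The new step is to write both constraints as one inequality and read the receiver's payoff off it.

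The ranking of evidence structures is modeled on \citet{blackwell}. Its sufficiency proof below is WZ's, condensed. For necessity, the ideas of passing to linearly independent columns through a matching and a perturbation, and of making each favorable action optimal at just one belief, are also theirs.\footnote{The step that removes a message from a set violating Hall's condition is a form of the crown reduction used in parameterized algorithms \citep{cfj}.}

\section{Model}

The sets of types \(\Theta\), actions \(A\), and messages \(M\) are finite. The sender (he) knows his type \(\theta\), which has full-support prior \(\mu\), and \(\E\) denotes expectation under \(\mu\). The receiver (she) picks an action \(a\), which pays her \(u(a,\theta)\) and him \(v(a,\theta)\). Payoffs extend linearly to lotteries. Throughout, no function \(v(\cdot,\theta)\) is constant. Write \(\bar v(a)\coloneqq\E[v(a,\cdot)]\).

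An \emph{evidence structure} gives, for each message \(m\), the nonempty set \(E_m\subseteq\Theta\) of types able to send it. There is a common message \(m_0\) with \(E_{m_0}=\Theta\). A message with \(E_m=\{\theta\}\) is \emph{exclusive} to \(\theta\), and \emph{complete provability} means that every type has such a message.

A mediator is a finite signal set \(Y\) with a publicly known map \(g\colon M\to\Delta(Y)\). The sender submits an available message \(m\), and the receiver acts after seeing only a signal drawn from \(g(m)\). A \emph{mediated equilibrium} is a mediator together with a sequential equilibrium of this game. \emph{Direct disclosure} is the case in which the signal is the message itself. Every finite extensive game with perfect recall has a sequential equilibrium \citep{kw}, so direct disclosure has one.

An \emph{outcome} is a map \(q\colon\Theta\to\Delta(A)\). It is \emph{obedient} if
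\begin{equation}\label{eq:ob}
\sum_{\theta}\mu(\theta)q(a\mid\theta)\,[u(a,\theta)-u(b,\theta)]\ge0\qquad\text{for all }a,b\in A.
\end{equation}
In a mediated equilibrium, let \(\sigma(m\mid\theta)\) be the sender's strategy and \(\ell_m\in\Delta(A)\) the distribution of the action that follows message \(m\). The induced outcome \(q(\theta)=\sum_m\sigma(m\mid\theta)\ell_m\) is called a \emph{mediation outcome}. It is obedient, since otherwise the receiver would gain by replacing some \(a\) with some \(b\). The sender's strategy is optimal exactly when
\begin{equation}\label{eq:ic}
v(q(\theta),\theta)\ge v(\ell_m,\theta)\qquad\text{whenever }\theta\in E_m,
\end{equation}
and then equality holds for every message that \(\theta\) uses. Because the receiver best responds to some belief after every signal, no \(\ell_m\) puts weight on an action that is strictly dominated for her, even if \(m\) is unused.

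Let \(\VD\), \(\VM\), and \(\VB\) be the suprema of the sender's \textit{ex ante} payoff over direct-disclosure equilibria, mediated equilibria, and obedient outcomes, respectively. The last is the persuasion value of \citet{kg}. All three depend on \((\mu,u,v)\), and \(\VD\le\VM\le\VB\).

\section{Evidence and the reach of mediation}

Which evidence structures let mediation do everything that commitment can, whoever the receiver is? In this section only \(u\) varies. The proofs are collected in Appendix~\ref{app}.

\subsection{Type-independent payoffs}

\begin{theorem}[WZ, Theorem 3.1]\label{thm:indep}
If \(v\) does not depend on the type, the following are equivalent:
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item Complete provability holds.
\item For all \(u\), all obedient outcomes are mediation outcomes.
\item For all \(u\), \(\VM=\VB\).
\item For all \(u\), if \(\VB>\VD\), then \(\VM>\VD\).
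\end{enumerate}
Under \textup{(i)}, the equilibria in \textup{(ii)} need only a pure sender strategy and at most \(|A|\) signals.
\end{theorem}

To locate the inequality from the introduction, let \(a\) and \(b\) be the sender's best and worst actions, and let \(\theta^*\) lack an exclusive message. Whatever \(\theta^*\) sends, some other type can copy it, and so gets \(a\) at least as often. Which type this is may vary with the equilibrium. Summing over the set \(T\) of all other types gives a linear inequality that does not.

\subsection{Type-dependent payoffs}

Action rankings are \emph{compatible} if there are no actions \(a,b\) for which \(v(a,\cdot)-v(b,\cdot)\) takes both a positive and a negative value. The \emph{nondegeneracy condition} is
\begin{equation}\tag{N}\label{eq:nd}
\bar v(a)=\bar v(b)\quad\Longrightarrow\quad v(a,\cdot)=v(b,\cdot)\qquad\text{for all }a,b\in A.
\end{equation}

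\begin{theorem}[WZ, Theorem 3.3]\label{thm:main}
Consider the following statements:
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item Complete provability holds and action rankings are compatible.
\item For all \(u\), all obedient outcomes are mediation outcomes.
\item For all \(u\), \(\VM=\VB\).
\item For all \(u\), if \(\VB>\VD\), then \(\VM>\VD\).
\end{enumerate}
The first two are equivalent. If \eqref{eq:nd} holds, all four are equivalent. Under \textup{(i)}, the equilibria in \textup{(ii)} need only a pure sender strategy and at most \(|A|\) signals.
\end{theorem}

Disagreement gives the same inequality with a smaller set \(T\). Suppose \(\theta^*\) strictly prefers \(b\) and \(\widehat\theta\) strictly prefers \(a\). Either could stay silent, so \(\theta^*\) gets \(a\) no more often than silence delivers it, and \(\widehat\theta\) gets it no less often. Thus \(T=\{\widehat\theta\}\) works. Condition \eqref{eq:nd} enters only at the end of the proof, to show that the obedient outcome which mediation misses is one the sender wants.

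\section{Comparing evidence structures}

Now let \(\mathcal E^1\) and \(\mathcal E^2\) be two evidence structures on \(\Theta\), with message sets \(M^i\), availability sets \(E^i_m\), and mediation values \(\VM_i\). For nonempty \(B\subseteq\Theta\), let \(\Sigma_i(B)\) be the set of row-stochastic matrices \(S\), with rows indexed by \(B\) and columns by \(\{m\in M^i\colon E^i_m\subseteq B\}\), such that \(S_{\theta m}=0\) unless \(\theta\in E^i_m\). These are the ways in which the types in \(B\) can report using messages that no outsider has. The set may be empty. Write \(\mathcal E^1\succeq\mathcal E^2\) if, for every nonempty \(B\), every member of \(\Sigma_2(B)\) has the form \(S^1K\) with \(S^1\in\Sigma_1(B)\) and \(K\) row-stochastic.

\begin{theorem}[WZ, Theorem 4.1]\label{thm:order}
Fix any full-support prior. The following are equivalent:
\begin{enumerate}[label=\textup{(\roman*)},nosep]
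\item \(\mathcal E^1\succeq\mathcal E^2\).
\item \(\VM_1\ge\VM_2\) for all finite \(A\), all type-independent \(v\), and all \(u\).
\item For all such \(A,v,u\), the mediation outcomes of \(\mathcal E^2\) are mediation outcomes of \(\mathcal E^1\).
\end{enumerate}
\end{theorem}

Since (i) does not involve the prior, (ii) and (iii) may equally be required at all full-support priors. The hard direction is from (ii) to (i). It calls for a receiver who takes the sender's favorite actions only at certain linearly independent beliefs. Make those beliefs part of a basis. Let each favorite action pay her one coordinate of her belief, and let her other actions guarantee her the \(\ell_1\) norm. A coordinate equals the \(\ell_1\) norm only on its own axis, so this receiver has the required property.

\begin{thebibliography}{99}

\bibitem[Blackwell(1953)]{blackwell}
Blackwell, D. (1953). Equivalent comparisons of experiments. \emph{Annals of Mathematical Statistics} 24, 265--272.

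\bibitem[Chor et~al.(2004)]{cfj}
Chor, B., M. Fellows, and D. Juedes (2004). Linear kernels in linear time, or how to save \(k\) colors in \(O(n^2)\) steps. In \emph{Graph-Theoretic Concepts in Computer Science}, Lecture Notes in Computer Science 3353, 257--269.

\bibitem[Corrao and Dai(2023)]{cd}
Corrao, R. and Y. Dai (2023). The bounds of mediated communication. arXiv:2303.06244.

\bibitem[Forges and Koessler(2005)]{fk}
Forges, F. and F. Koessler (2005). Communication equilibria with partially verifiable types. \emph{Journal of Mathematical Economics} 41, 793--811.

\bibitem[Hall(1935)]{hall}
Hall, P. (1935). On representatives of subsets. \emph{Journal of the London Mathematical Society} 10, 26--30.

\bibitem[Kamenica and Gentzkow(2011)]{kg}
Kamenica, E. and M. Gentzkow (2011). Bayesian persuasion. \emph{American Economic Review} 101, 2590--2615.

\bibitem[Kreps and Wilson(1982)]{kw}
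Kreps, D. M. and R. Wilson (1982). Sequential equilibria. \emph{Econometrica} 50, 863--894.

\bibitem[Lipman and Seppi(1995)]{ls}
Lipman, B. L. and D. J. Seppi (1995). Robust inference in communication games with partial provability. \emph{Journal of Economic Theory} 66, 370--405.

\bibitem[Myerson(1982)]{myerson}
Myerson, R. B. (1982). Optimal coordination mechanisms in generalized principal--agent problems. \emph{Journal of Mathematical Economics} 10, 67--81.

\bibitem[Titova and Zhang(2025)]{tz}
Titova, M. and K. Zhang (2025). Persuasion with verifiable information. arXiv:2510.08251.

\bibitem[Whitmeyer and Zhang(2026)]{wz}
Whitmeyer, M. and K. Zhang (2026). Mediated disclosure. arXiv:2610.36490.

\end{thebibliography}

\appendix
\section{Proofs}\label{app}

A type-independent \(v\) has compatible rankings and satisfies \eqref{eq:nd}, so Theorem~\ref{thm:main} contains Theorem~\ref{thm:indep}.

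\subsection{Proof of Theorem~\ref{thm:main}}

If rankings are compatible, then
\begin{equation}\label{eq:common}
\bar v(a)\ge\bar v(b)\quad\Longrightarrow\quad v(a,\theta)\ge v(b,\theta)\text{ for all }\theta.
\end{equation}
Indeed, if one difference \(v(a,\theta)-v(b,\theta)\) were negative, none would be positive, and their mean would be negative.

\begin{lemma}\label{lem:rec}
Let rankings be compatible. Take a sender strategy \(\sigma\) and a lottery \(\ell_m\) for each message it uses. If the resulting outcome \(q\) is obedient and \eqref{eq:ic} holds for the used messages, then \(q\) is induced by a mediated equilibrium with sender strategy \(\sigma\) and at most \(|A|\) signals.
\end{lemma}

\begin{proof}
Let \(Y\) be the set of actions that occur under \(q\), and let \(b\) minimize \(\bar v\) on \(Y\). The mediator announces a draw from \(\ell_m\) after a used message \(m\), and announces \(b\) otherwise. The receiver plays the announced action. By \eqref{eq:common}, no type \(\theta\) strictly prefers \(b\) to \(q(\theta)\), so \(\sigma\) is optimal. Every signal has positive probability, so the Bayesian posteriors are defined and continuous at \(\sigma\), and hence consistent. By \eqref{eq:ob}, the receiver's strategy is optimal at these posteriors.
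\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume (i) and let \(q\) be obedient. Have each type \(\theta\) send one exclusive message, and attach the lottery \(q(\theta)\) to it. The only used message available to a type is his own, so Lemma~\ref{lem:rec} gives (ii), with a pure strategy and at most \(|A|\) signals. Plainly (ii) implies (iii), and (iii) implies (iv).

Now suppose (i) fails. It remains to show that (ii) fails and that, under \eqref{eq:nd}, so does (iv). Choose actions \(a,b\), a type \(\theta^*\), and a nonempty set \(T\subseteq\Theta\setminus\{\theta^*\}\) as follows, writing \(d\coloneqq v(a,\cdot)-v(b,\cdot)\).
\begin{enumerate}[label=(\Alph*)]
\item If rankings are not compatible, take \(a,b\) such that \(d\) has both signs, labeled so that \(\E[d]\ge0\). Take types with \(d(\theta^*)<0<d(\widehat\theta)\), and put \(T=\{\widehat\theta\}\).
\item Otherwise, some \(\theta^*\) has no exclusive message. Put \(T=\Theta\setminus\{\theta^*\}\), which is nonempty because \(m_0\) is not exclusive to \(\theta^*\). Let \(a\) maximize and \(b\) minimize \(\bar v\). By \eqref{eq:common}, they are best and worst for every type. As no \(v(\cdot,\theta)\) is constant, \(d>0\) everywhere.
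\end{enumerate}

\emph{The receiver.} Fix \(\varepsilon\in(0,1)\) and set
\[
u(a,\theta)=\frac{\1_{\{\theta=\theta^*\}}-\1_{\{\theta\in T\}}}{\mu(\theta)}-\varepsilon,
\qquad u(b,\theta)=0,
\qquad u(c,\theta)=-1\quad(c\ne a,b).
\]
Every action other than \(a\) and \(b\) is strictly dominated by \(b\). Identify an outcome supported on \(\{a,b\}\) with the function \(p(\theta)=q(a\mid\theta)\). It is obedient exactly when \(\E[p\,u(a,\cdot)]\ge0\) and \(\E[(1-p)\,u(a,\cdot)]\le0\). These two expectations sum to \(1-|T|-\varepsilon<0\), so the first inequality implies the second. Thus \(p\) is obedient if and only if
\begin{equation}\label{eq:key}
p(\theta^*)-\sum_{\theta\in T}p(\theta)\ \ge\ \varepsilon\,\E[p].
\end{equation}

\emph{Every equilibrium yields \(b\).} Let \(p\) be the outcome of a mediated equilibrium. Each \(\ell_m\) is supported on \(\{a,b\}\), and \eqref{eq:ic} gives
\[
p(\theta^*)\le\ell_m(a)\le p(\theta)\qquad\text{for some }m\in M\text{ and }\theta\in T.
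\]
In case (A), take \(m=m_0\) and \(\theta=\widehat\theta\). In case (B), take any \(m\) used by \(\theta^*\) and any other type \(\theta\in E_m\). The left side of \eqref{eq:key} is therefore at most zero, and full support forces \(p=0\). Direct disclosure has an equilibrium, and each of its equilibria is a mediated equilibrium. Hence
\[
\VD=\VM=\bar v(b).
\]

\emph{Commitment yields more.} Let \(p^*\) equal \((1-\varepsilon)/|T|\) on \(T\) and \(1\) elsewhere. The left side of \eqref{eq:key} is then \(\varepsilon\), so \(p^*\) is obedient. Since \(p^*\ne0\), it is not a mediation outcome, and (ii) fails.

The outcome \(p^*\) pays the sender \(\bar v(b)+\E[p^*d]\). In case (B), \(\E[p^*d]>0\) because \(d>0\). In case (A), condition \eqref{eq:nd} gives \(\E[d]>0\), so
\[
\E[p^*d]=\E[d]-\varepsilon\mu(\widehat\theta)d(\widehat\theta)>0
\]
for small \(\varepsilon\). Under \eqref{eq:nd}, then, some \(u\) has \(\VB>\VD=\VM\), and (iv) fails.
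\end{proof}

\subsection{Proof of Theorem~\ref{thm:order}}

I use the theorem of \citet{hall}: finitely many finite sets \((E_n)_{n\in N}\) have distinct representatives \(\theta_n\in E_n\) if and only if \(\bigl|\bigcup_{n\in X}E_n\bigr|\ge|X|\) for every \(X\subseteq N\).

\begin{proof}[Proof of Theorem~\ref{thm:order}]
Statement (iii) implies (ii) by definition.

\emph{Statement \textup{(i)} implies \textup{(iii)}.} Take a mediated equilibrium under \(\mathcal E^2\) with strategy \(\sigma\), lotteries \(\ell_n\), and outcome \(q\). Put \(w(\theta)=v(q(\theta))\) and, for \(c\in w(\Theta)\), put \(B_c=\{\theta\colon w(\theta)\ge c\}\). By \eqref{eq:ic}, no type outside \(B_c\) can send a message used by a type in \(B_c\). The restriction of \(\sigma\) to \(B_c\) thus lies in \(\Sigma_2(B_c)\), and so equals \(S^cK^c\) with \(S^c\in\Sigma_1(B_c)\) and \(K^c\) row-stochastic.

Under \(\mathcal E^1\), let type \(\theta\) report according to his row of \(S^{w(\theta)}\). Attach to each used message \(m\) the lottery
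\[
\ell'_m=\sum_nK^{c(m)}_{mn}\ell_n,\qquad\text{where }c(m)=\min_{\theta\in E^1_m}w(\theta).
\]
If \(\theta\) uses \(m\), then \(\theta\in E^1_m\subseteq B_{w(\theta)}\), so \(c(m)=w(\theta)\). The outcome is therefore \(q\) again. For such \(\theta\) and \(m\), \(K^{c(m)}_{mn}>0\) implies \(\sigma(n\mid\theta)>0\), and hence \(v(\ell_n)=c(m)\). So \(v(\ell'_m)=c(m)\), which is at most the payoff of any type able to send \(m\). Lemma~\ref{lem:rec} gives (iii).

\emph{Statement \textup{(ii)} implies \textup{(i)}.} Suppose (i) fails at the set \(B\). Call \(S\in\Sigma_2(B)\) \emph{unreachable} if it is not of the form \(S^1K\) with \(S^1\in\Sigma_1(B)\) and \(K\) row-stochastic. These products form a compact set, so the unreachable matrices form a nonempty relatively open subset of \(\Sigma_2(B)\).

\begin{claim}\label{cl:indep}
Some unreachable matrix has linearly independent nonzero columns.
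\end{claim}

\begin{proof}[Proof of the claim]
Take an unreachable \(S\) with the fewest nonzero columns, and let \(N\) index them. Suppose Hall's condition fails for \((E^2_n)_{n\in N}\). Let \(X\) be a minimal violating set, put \(C=\bigcup_{n\in X}E^2_n\), and obtain \(X'\) by deleting one message from \(X\). By minimality, the sets indexed by \(X'\) have distinct representatives. These exhaust \(C\), since \(|C|\le|X'|\).

Form \(S'\in\Sigma_2(B)\) by having each type in \(C\) send the message he represents and keeping the other rows of \(S\). Types outside \(C\) cannot send messages in \(X\). So \(S'\) has fewer nonzero columns than \(S\), and each message in \(X'\) identifies its sender. Hence \(S=S'K'\), where \(K'\) turns each message in \(X'\) into its sender's row of \(S\) and fixes all other messages. As \(S\) is unreachable, so is \(S'\), contradicting the choice of \(S\).

There are therefore distinct types \(\theta_n\in E^2_n\) for \(n\in N\). Replace each row \(\theta_n\) of \(S\) by its mixture with the point mass on \(n\), with weight \(\varepsilon\) on the latter. For small \(\varepsilon>0\), the result is unreachable and its nonzero columns are still those in \(N\). Its square submatrix on rows \((\theta_n)\) and columns \(N\) has determinant a polynomial in \(\varepsilon\) that equals one at \(\varepsilon=1\). This determinant is nonzero for all small \(\varepsilon>0\).
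\end{proof}

Take \(S\) as in Claim~\ref{cl:indep}, with nonzero columns indexed by \(N\). For \(n\in N\), let \(x_n\in\R^\Theta\) equal \(\mu(\theta)S_{\theta n}\) on \(B\) and zero elsewhere. Extend these independent vectors to a basis \((x_i)_{i\in I}\) of \(\R^\Theta\), with coordinate functionals \(\phi_i\). Introduce actions \(a_n\) for \(n\in N\), worth \(1\) to the sender, and \(b_\eta\) for \(\eta\in\{-1,1\}^I\), worth \(0\). With \(\delta_\theta\) the unit vector at \(\theta\), set
\[
u(a_n,\theta)=\phi_n(\delta_\theta),\qquad u(b_\eta,\theta)=\sum_{i\in I}\eta_i\phi_i(\delta_\theta).
\]
At an unnormalized belief \(z\in\R^\Theta_+\), action \(a_n\) pays the receiver \(\phi_n(z)\), and the best \(b_\eta\) pays her \(\sum_i|\phi_i(z)|\). Thus some \(b_\eta\) is always optimal, and \(a_n\) is optimal exactly when \(z\) is a nonnegative multiple of \(x_n\).

Under \(\mathcal E^2\), let the types in \(B\) report according to \(S\), and attach \(a_n\) to message \(n\). If \(B\ne\Theta\), let the other types send the common message, and attach to it a \(b_\eta\) that is optimal at \(\mu(\cdot\mid\Theta\setminus B)\). The outcome is obedient, the types in \(B\) get \(1\), and the others cannot send any \(n\in N\). By Lemma~\ref{lem:rec}, \(\VM_2\ge\mu(B)\).

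If (ii) holds, then \(\VM_1\ge\mu(B)\). Take mediated equilibria under \(\mathcal E^1\) whose payoffs tend to \(\VM_1\), and let \((\sigma,\ell)\) be a limit point of their sender strategies and lotteries. By continuity, its outcome \(q\) satisfies \eqref{eq:ob} and \eqref{eq:ic} and pays the sender at least \(\mu(B)\). Obedience gives \(\mu(\theta)q(a_n\mid\theta)=\lambda_nx_n(\theta)\) for some numbers \(\lambda_n\ge0\). Types outside \(B\) therefore get \(0\), so all types in \(B\) must get \(1\). This says that \(\sum_{n\in N}\lambda_nx_n=\sum_{n\in N}x_n\). By independence every \(\lambda_n\) equals one, that is,
\[
S_{\theta n}=q(a_n\mid\theta)=\sum_m\sigma(m\mid\theta)\ell_m(a_n)\qquad(\theta\in B,\ n\in N).
\]
A message \(m\) used by a type in \(B\) is worth \(1\). Hence \(\sum_{n\in N}\ell_m(a_n)=1\) and, by \eqref{eq:ic}, \(E^1_m\subseteq B\). So the restriction \(S^1\) of \(\sigma\) to \(B\) lies in \(\Sigma_1(B)\). For these messages put \(K_{mn}=\ell_m(a_n)\) if \(n\in N\) and \(K_{mn}=0\) otherwise, and let the remaining rows of \(K\) be arbitrary distributions. Then \(S=S^1K\), which contradicts the unreachability of \(S\).
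\end{proof}

\end{document}
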